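# A recursive domain decomposition method for monotone inclusions with separable convex terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse recovery with a non-quadratic discrepancy, linear programming and monotone complementarity problems all lead to an inclusion $0\in Mu+\partial h(u)$, where $M$ is a monotone matrix and $h$ is a sum of scalar convex functions. We introduce a randomized, recursive domain decomposition method for this inclusion and estimate its total cost a priori. Suppose that $M$ has order $N$, rank at most $m$ and at most $mN$ nonzero entries, and that $h$ is $\mu$-strongly convex with computable scalar proximal maps. For every $\delta>0$ the method needs $O(N^\delta(mN+\mu^{-1}\max_j j^2\sigma_j))$ exact arithmetic operations, up to logarithmic factors, where $\sigma_j$ are the singular values of $M$. In particular, for $m=N$ the cost is almost linear in the size of a dense matrix whenever $\sigma_j\le\mu(N/j)^2$, although the condition number may be $N^2$. The method requires neither symmetry of $M$ nor a quadratic discrepancy or penalty.

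## 1. Introduction: inverse problems with separable discrepancy and penalty

Let $T\in\mathbb R^{m\times N}$ map frame coefficients to measurements $g$. A sparse solution of $Tu=g$ is commonly sought by minimizing
$$\|Tu-g\|_2^2+\lambda\|u\|_1, \tag{1}$$
for instance by iterative thresholding [8]. Impulsive noise, photon counts and binary data call for other discrepancies, and lead to
$$\mathcal J(u)=\sum_i f_i((Tu)_i)+\sum_j h_j(u_j) \tag{2}$$
with convex $f_i$ and $h_j$. The optimality conditions of (2), written for $u$ and a dual variable, are a special case of
$$0\in Mu+\partial h(u),\qquad M+M^*\succeq0,\qquad h(u)=\sum_{i=1}^N h_i(u_i). \tag{3}$$
This inclusion also covers linear programs and monotone linear complementarity problems, whose matrices need be neither symmetric nor skew.

Fornasier [10] proposed to accelerate the minimization of (1) by splitting the index set. The subproblems have the same form as the original problem, and a step on half of the unknowns costs a quarter of a full step. His experiments showed a gain of about a factor two. He asked for an a priori estimate of the trade-off between acceleration and the cost of the inner iterations, and tied this question to the choice of the splitting.

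The known cost estimates for (3) use little of the spectrum. Let $h$ be $\mu$-strongly convex, let $M$ be dense of order $N$, and omit logarithms. Deterministic first-order methods, such as [6] for saddle problems, cost $N^2\|M\|/\mu$. Variance reduction [5, 16] gives $N^2+N^{3/2}\|M\|_F/\mu$. Accelerated coordinate descent [2] applies to a quadratic discrepancy and depends on the column norms. Interior point methods [4, 13, 14] depend only logarithmically on the conditioning, but on square problems they cost at least a matrix inversion.

More is known for linear problems. Agarwal *et al* [1] decoupled the larger dimension from the condition number, also for losses whose second derivative is bounded above and below. The closest result to ours is due to Dereziński and Sidford [9]. Up to subpolynomial factors, they solve least-squares problems at the cost of reading the matrix plus $(\sum_j\sqrt{\sigma_j})^2/\sigma_{\min}$ operations. Their recursion uses the Woodbury identity, which has no counterpart in the presence of thresholding.

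In this paper we obtain the same dependence on the spectrum for (3). Put
$$\mathcal S(M)=\max_j j^2\sigma_j(M)\le\Big(\sum_j\sqrt{\sigma_j(M)}\Big)^2 .$$
Under the assumptions listed in the abstract, theorem 5.1 gives the cost $N^\delta(mN+\mathcal S(M)/\mu)$, up to logarithms. The method is not the iteration of [10], but it resolves the trade-off by the same kind of count: each level makes about $r^2$ inner steps, on subproblems that are on average about $r^2$ times cheaper. Two ingredients make this possible.

1. The splitting follows the iterates. Most scalar functions are replaced by functions that vanish near the current point, so that they need not be inspected until their argument has moved.
2. Such a function starts to grow at a random distance, and thereby acts as a friction. A Bregman distance to the solution pays for all the friction. This bounds the total size of the subproblems, although no functional is being minimized.

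Several tools come from elsewhere: recursive preconditioning [9], inexact proximal steps [11], logarithmic barriers and the search for large coordinates by sketches [4, 14], and the approximation of separable functions on a grid [12]. The random distances are a form of precision sampling [3], and the Bregman potential is of the classical Lur'e–Popov type.

The paper is organized as follows. Section 2 decomposes the matrix into levels. Section 3 defines the local problems, and section 4 solves them recursively. Section 5 contains the cost estimate and its application to (2). Section 6 discusses its limits.

## 2. Multilevel decomposition of the operator

We count exact operations on real numbers. Square roots, binary exponents, uniform and Gaussian random numbers, and the proximal map of a positive multiple of one $h_i$ have unit cost.

Let $M$ be monotone of order $N$, with rank at most $m\le N$ and at most $mN$ nonzero entries. In sections 2–4 we assume the normalization
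$$\sigma_j(M)\le mN/j^2 . \tag{4}$$
Fix an integer $L\ge6$ and set
$$r=(mN)^{1/(2L-6)},\quad n=r^L=r^3\sqrt{mN},\quad n_\ell=n/r^\ell,\quad d_\ell=\min(m,n_\ell),\quad \eta=r^{-1/L}.$$

We write $a\lesssim b$ or $a=\tilde O(b)$ if $a\le C(\log n)^Cb$, with $C$ depending only on $L$. For matrices this refers to the Loewner order. The constants may grow from one level to the next, which is harmless because $L$ is fixed. After padding with zeros, $N$ is so large that $\tilde O(\eta)$ is smaller than any constant we need. *With high probability* means with probability $1-n^{-c}$, for any prescribed $c$.

**Lemma 2.1** ([7, theorem 1], with the embeddings of [15]). *Let $\lambda>0$, $d\ge1$ and $\sum_j\sigma_j(X)^2/(\sigma_j(X)^2+\lambda)\le d$. One can draw a matrix $S$ with $\tilde O(d)$ rows and $\tilde O(1)$ nonzero entries per column such that, with high probability,*
$$\tfrac12(X^*X+\lambda)\preceq X^*S^*SX+\lambda\preceq2(X^*X+\lambda).$$

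We call $S$ a *$\lambda$-sketch* for $X$. The next lemma is a version of the recursion in [9].

**Lemma 2.2.** *Let $C$ have $\tilde O(n_\ell)$ rows and $\tilde O(rn_\ell^2)$ entries, with $\sigma_j(C)\lesssim1+(n_\ell/j)^2$. With high probability one obtains a symmetric linear map within $n^{-c}$ of $(CC^*+I)^{-1}$, for any fixed $c$. It is constructed and applied in $\tilde O(r^3n_\ell^2)$ operations.*

**Proof.** For $\ell=L$ we invert directly. Otherwise let $C'=CS^*$, where $S$ is an $r^4$-sketch for $C^*$ with $\tilde O(n_{\ell+1})$ rows. Then $C'C'^*+r^4$ preconditions $CC^*+I$ with condition number $O(r^4)$. By the Woodbury identity, its inverse reduces to that of $C'^*C'+r^4$, and $C'^*/r^2$ satisfies the hypotheses for $\ell+1$. A Chebyshev polynomial of degree $\tilde O(r^2)$ gives the map, at cost $\tilde O(r^2(rn_\ell^2+r^3n_{\ell+1}^2))$. □

**Lemma 2.3.** *In $\tilde O(r^3n^2)$ operations one obtains, with high probability, matrices $U_\ell=\binom{W_\ell}{V_\ell}$, $0\le\ell<L$, with $N$ columns and the following properties.*

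*(i) $U_\ell$ has $\tilde O(d_\ell)$ rows and $\|U_\ell\|\lesssim1$.*

*(ii) $U_\ell$ is the product of a stored $\tilde O(d_\ell)\times N$ matrix with a left factor. This factor and its adjoint can be applied in $\tilde O(r^3n_\ell^2)$ operations.*

*(iii) $\tilde M=\sum_\ell r^{2\ell-2}V_\ell^*W_\ell$ satisfies $\|M-\tilde M\|\lesssim r^{-4}$ and $\langle\tilde Mu,u\rangle\ge-n^{-5}\|u\|^2$.*

**Proof.** Let $\lambda_\ell=r^{4\ell-8}$. By (4), a $\lambda_\ell$-sketch for $M$ or $M^*$ needs only $\tilde O(d_\ell)$ rows. If $M^*M\preceq2(B^*B+\lambda)$, then $X^\circ=MB^*(BB^*+\lambda)^{-1}$ satisfies
$$(M-X^\circ B)(M-X^\circ B)^*+\lambda X^\circ X^{\circ*}=\lambda M(B^*B+\lambda)^{-1}M^*\preceq2\lambda. \tag{5}$$

For $1\le\ell<L$, let $B_\ell=SM$ with a $\lambda_\ell$-sketch $S$. Let $\Omega^*$ be a $\lambda_\ell$-sketch for $\binom{M}{B_\ell}^*$, and put
$$X_\ell=(M\Omega)(B_\ell\Omega)^*\big((B_\ell\Omega)(B_\ell\Omega)^*+\lambda_\ell\big)^{-1}.$$
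For every row vector $z$, the matrix $X=X_\ell$ minimizes $\|z(M-XB_\ell)\Omega\|^2+\lambda_\ell(\|z\|^2+\|zX\|^2)$. Deleting $\Omega$ changes this expression by a factor of at most two. Comparison with (5) gives
$$\|X_\ell\|\lesssim1,\qquad\|M-X_\ell B_\ell\|\lesssim\sqrt{\lambda_\ell}. \tag{6}$$

For $\ell=0$, let $B_0$ stack sketched copies of $M$ and $M^*$. Put $P=B_0^*(B_0B_0^*+\lambda_0)^{-1}B_0$ and $X_0=PX^\circ$. Then $X_0B_0=PMP$ is monotone, and (6) follows from (5) for $M$ and $M^*$. For $\ell=L$ put $X_L=B_L=0$; then (6) follows from (4).

Now let $B=\binom{B_\ell}{B_{\ell+1}}$, $X=(X_\ell,-X_{\ell+1})$ and $t=r^{2\ell-2}$, so that $\|XB\|\lesssim t$. With a $t^2$-sketch $S$ for $B^*$, let $G=(BS^*,tI)$. Then $GG^*$ is within a factor two of $BB^*+t^2$. Define
$$W_\ell=G^*(GG^*)^{-1}B,\qquad V_\ell=(XG)^*/t .$$
Both have norm $\tilde O(1)$, and $tV_\ell^*W_\ell=XB$. The sum telescopes to $PMP$.

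Finally, we replace all inverses by the maps of lemma 2.2. For large $c$ this changes the sum by less than $n^{-5}$. The stored factors are the matrices $B_\ell$ and $(M\Omega)^*$. Only the left factor at level $0$ involves $M$ and $B_0$ themselves, and these can be applied in $\tilde O(mN)$ operations. □

Let $U$ stack the $U_\ell$. Then $\tilde M=U^*AU$, where $A$ is block diagonal and its block $\ell$ has norm $r^{2\ell-2}$. Let $Y_\ell$ be the span of the blocks $\ell,\dots,L-1$, so that $\dim Y_\ell\lesssim d_\ell$ and $Y_L=\{0\}$. Let $A_\ell$ be the restriction of $r^{-2\ell}A$ to $Y_\ell$. It has norm at most $n^2$, its first block has norm $r^{-2}$, and it equals $r^2A_{\ell+1}$ on $Y_{\ell+1}$.

We estimate the column norms of each $U_\ell$ by applying $U_\ell^*$ to $O(\log n)$ Gaussian vectors. We then replace column $i$ of $U$ by $k_i$ copies divided by $\sqrt{k_i}$, where $k_i\ge1$ is of order $1+\sum_\ell(N/d_\ell)\|U_\ell e_i\|^2$. This gives vectors $a_j$, $j\in I_0$, whose blocks satisfy
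$$|I_0|\lesssim N,\qquad\|a_j^{(\ell)}\|^2\lesssim d_\ell/N. \tag{7}$$
A function $\psi(\langle Ue_i,x\rangle)$ is the sum, over the copies, of $\psi(\sqrt{k_i}\langle a_j,x\rangle)/k_i$. The bound on the second derivative is unchanged.

## 3. Domain decompositions adapted to the iterates

We write $D_\phi(t',t)=\phi(t')-\phi(t)-\langle\nabla\phi(t),t'-t\rangle$ for the Bregman distance, and $H(t)=\min(t^2,|t|)$. Let $\omega$ be the even convex function that vanishes on $[-1,1]$ and has $\omega''=1$ for $1<|t|<2$ and $\omega''=0$ elsewhere.

To *flatten* a function on an interval means to set its second derivative to zero there, keeping its value and slope at the midpoint. We often use that a nonnegative function with $\kappa$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2\kappa\phi$.

### 3.1. Generations of labels

The labels in $I_0$ have weight $\kappa_j=1$. A *generation* $I_q$, $q\ge1$, is created from distinct labels of the earlier generations, called parents, and from radii $s_j>0$. A new label $j$ inherits the vector $a_j$ of its parent $j'$. It draws an independent uniform $\xi_j\in(0,1]$ and receives the weight $\kappa_j=\kappa_{j'}/\xi_j$. The generation also carries a *floor* $\theta_q>0$, which may be raised later.

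Put $\kappa_j^\ell=\min(\kappa_j,N/d_\ell)$. At level $\ell\ge q$ and scale $\nu\ge0$, the *width* of $j\in I_q$ is
$$w_j^\nu=8^{-\ell}\max\Big\{\sqrt{\xi_j}\,s_j,\ \sqrt{\max(\nu,\theta_q)/\kappa_j^\ell}\Big\}. \tag{8}$$

**Lemma 3.1.** *With high probability a new generation is* good *in the following sense, provided the earlier ones are.*

*(i) For each $k$, $\sum_{I_q}\kappa_j^k\lesssim N$ and $\sum_{I_q}\kappa_j^ka_j^{(k)}a_j^{(k)*}\lesssim I$.*

*(ii) For all $\ell\ge q$, all $x\in Y_\ell$, and all scales and floors,*
$$\sum_{I_q}\min\big(1,(\langle a_j,x\rangle/w_j^\nu)^2\big)\lesssim\#\{j\in I_q:|\langle a_j,x\rangle|\ge2w_j^\nu\}+d_\ell .$$

**Proof.** Property (i) holds for $I_0$. For a new label, $\mathbb E\kappa_j^k\le(1+\log N)\kappa_{j'}^k$, and by (7) each matrix in the sum has norm $\tilde O(1)$. The matrix Chernoff bound [17] says that a sum of independent positive semidefinite matrices of norm at most $R$ has norm $\tilde O(R+\|\text{mean}\|)$ with high probability. This and the scalar Chernoff bound give (i).

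By (i), only $\tilde O(d_\ell)$ labels have $\kappa_j>N/d_\ell$. For (ii) we may therefore replace $\kappa_j^\ell$ by $\kappa_j$. Then $\langle a_j,x\rangle/w_j^\nu=8^\ell z_j/\sqrt{\xi_j}$, where
$$z_j=\langle a_j,x\rangle/\max(s_j,\sqrt{\theta/\kappa_{j'}}),\qquad\theta=\max(\nu,\theta_q).$$
As $x$ and $\theta$ vary, $z$ stays in a union of $|I_q|+1$ subspaces of dimension $\tilde O(d_\ell)$, which are fixed before $\xi$ is drawn.

Round each $\min(1,z_j^2)$ up and down to a dyadic grid with smallest positive point about $1/|I_q|$. The rounding is determined by an arrangement of $\tilde O(N)$ hyperplanes, so there are $\exp\tilde O(d_\ell)$ patterns. Let $\mathcal N(z)=\#\{j:z_j^2\ge\xi_j\}$. Chernoff's bound and a union bound show that $\mathcal N(z)+d_\ell$ and $\sum_j\min(1,z_j^2)+d_\ell$ are comparable, up to logarithms, for all such $z$. Hence $\mathcal N(2^iz)\lesssim4^i(\mathcal N(z)+d_\ell)$. Summation over $O(\log n)$ dyadic ranges gives (ii). □

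Until section 5 we draw each generation conditionally on being good. This at most doubles expectations of nonnegative quantities.

For a vector of *forces* $\phi=(\phi_j)$, put $[\phi]_\ell^2=\sum_j\phi_j^2/\kappa_j^\ell$ and $g=\sum_j\phi_ja_j$. Since $\kappa_j^k\le\kappa_j^\ell\le r^{\ell-k}\kappa_j^k$ for $k\le\ell$, lemma 3.1(i) gives
$$\sum_j\kappa_j^\ell\langle a_j,x\rangle^2\lesssim\|x\|^2\quad(x\in Y_\ell),\qquad\|g^{(k)}\|^2\lesssim r^{(\ell-k)_+}[\phi]_\ell^2 . \tag{9}$$
Moreover $g=Uu$ with $\|u\|^2\lesssim N[\phi]_\ell^2$, so $\langle Ag,g\rangle\ge-\tilde O(n^{-3})[\phi]_\ell^2$. We subtract the blocks $k<\ell$, each of which contributes $\tilde O(r^{2k-2}r^{\ell-k})[\phi]_\ell^2$. The component of $g$ in $Y_\ell$ therefore satisfies
$$\langle A_\ell g,g\rangle\ge-\tilde O(r^{-3})[\phi]_\ell^2 . \tag{10}$$

### 3.2. The local problems

A *problem of level $\ell$* consists of $\alpha\in(0,1]$, $f\in Y_\ell$, and convex functions $\psi_j$ with $\psi_j(0)=\psi_j'(0)=0$ and $\psi_j''\lesssim\kappa_j^\ell$. For $\ell=0$ the labels are those of $I_0$. For $\ell\ge1$ they are those of $I_1\cup\dots\cup I_\ell$, and $\psi_j$ must vanish on $[-w_j^0,w_j^0]$.

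Let $\Psi(x)=\sum_j\psi_j(\langle a_j,x\rangle)$ on $Y_\ell$, and $x(p)=-\alpha A_\ell p$. We seek a zero $p^*\in Y_\ell$ of
$$\operatorname{res}(p)=p-f-\nabla\Psi(x(p)).$$

**Lemma 3.2.** *There is a unique zero, and $n^{-2}\|p-p^*\|\lesssim\|\operatorname{res}(p)\|\lesssim n^2\|p-p^*\|$.*

**Proof.** By (10), the equivalent system $0\in\partial\psi_j^*(\phi_j)+\alpha\langle a_j,A_\ell(f+\sum_i\phi_ia_i)\rangle$ is maximal and strongly monotone. It therefore has a unique solution. The upper bound follows from (9).

For the lower bound, let $\phi$ be the difference of the derivatives $\psi_j'$ at $x(p)$ and at $x^*=x(p^*)$, so that $p-p^*=g+\operatorname{res}(p)$. Then
$$[\phi]_\ell^2\lesssim\langle g,x(p)-x^*\rangle\le\tilde O(r^{-3})[\phi]_\ell^2+n^2\|g\|\,\|\operatorname{res}(p)\|,$$
and $\|g\|\lesssim[\phi]_\ell$. □

We *accept* $p$ if $\|\operatorname{res}(p)\|\le n^{-9}\|p\|$. For $\ell\ge1$, define
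$$Q_\nu(x)=\sum_jH(\langle a_j,x\rangle/w_j^\nu),$$
and let $\theta$ be the smallest floor. Then $Q_\nu\le Q_0$, $Q_\nu(x\pm x')\lesssim Q_\nu(x)+Q_\nu(x')$ and $Q_0(x)\lesssim\|x\|^2/\theta$. By lemma 3.1(ii),
$$Q_\nu(x)\lesssim\sum_j\omega(\langle a_j,x\rangle/w_j^\nu)+d_\ell\qquad(x\in Y_\ell). \tag{11}$$
The *size* of the problem is
$$K_\ell+Q_0(x^*)+\frac{\|p^*\|^2}{n\theta},\qquad K_\ell=\frac{r^3n_\ell^2}{d_\ell}.$$
At level $0$ we put $Q_\nu=0$, and the size is $K_0$. Note that $K_\ell\ge r^3d_\ell$, that $|I_0|\le K_0$, and that $r^2K_{\ell+1}d_{\ell+1}=K_\ell d_\ell$.

A label is *active* at $x$ if $|\langle a_j,x\rangle|>w_j^\nu/32$. At level $0$ every label is active.

**Lemma 3.3.** *After $\tilde O(|I_q|d_q)$ operations at the creation of each generation, the set $E$ of labels active at $x\in Y_\ell$ can be listed, with high probability, in $\tilde O((|E|+d_\ell)d_\ell+r^3n_\ell^2)$ operations.*

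**Proof.** For each level, sort the generation by $\xi_js_j^2\kappa_j^\ell$. For any scale, the second term of (8) is the larger one on an initial segment, and the first term on the remaining labels.

Build a binary tree on this order. At each node store $O(\log n)$ Gaussian combinations of the stored columns below it, once with the factors $(\kappa_j^\ell)^{1/2}$ and once with $1/(\sqrt{\xi_j}s_j)$. Each of the two segments is a union of $O(\log n)$ nodes.

After applying the left factors of lemma 2.3 to $x$, we can estimate the Euclidean norm of $(\langle a_j,x\rangle/w_j^\nu)_j$ below a node within a factor two, at cost $\tilde O(d_\ell)$. We descend whenever the estimate exceeds $1/64$, and we test the leaves exactly. By lemma 3.1(ii), this visits $\tilde O(|E|+d_\ell)$ nodes. □

We *charge* each search the bound in the lemma, which depends only on its exact answer. All budgets below refer to charged cost. A search that outlasts the remaining budget would also have been charged more than that budget. Hence, until a first error, the computation does not depend on the Gaussian numbers in the trees. Until section 5 we assume that no error occurs.

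### 3.3. Regularization of the scalar functions

The next lemma gives a function the local shape of a logarithmic barrier of weight $\beta$.

**Lemma 3.4.** *Let $\phi$ be convex, with $\phi(0)=\phi'(0)=0$ and $\phi''\lesssim\kappa$, and let $\beta>0$. One can construct a convex $\chi$ and a positive function $s$, with $\chi''\le2\beta/s^2\lesssim\kappa$, in either of the following ways.*

*(a) In general, $\phi(t)-\tilde O(\beta)\le\chi(t)\le\phi(8t)/8+\tilde O(\beta+n^{-5}\kappa t^2)$.*

*(b) If $\phi$ vanishes on $[-w,w]$ and $\beta\lesssim\kappa w^2$, then $\chi$ vanishes on $[-w/8,w/8]$, and for $|o|\le w/2$*
$$\phi(t+o)\le\chi(t)\le\phi(8t)/8+16\beta(|t|/w-1/8)_+ .$$

*Let $\vartheta$ be below a small absolute constant, and let $\bar\chi$ be $\chi$ flattened on $[\zeta-\vartheta s(\zeta),\zeta+\vartheta s(\zeta)]$. Then*
$$0\le(\chi-\bar\chi)(\zeta+t)\lesssim\vartheta^2\beta H\big(t/(\vartheta s(\zeta))\big), \tag{12}$$
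$$D_{\bar\chi}(t',t)\ge c_0\beta|t'-t|/s(t)-\tilde O(\beta)(1+H(t'/w)). \tag{13}$$
*Here $c_0>0$ is absolute, the term $H$ is absent in case (a), and (13) also holds for $\chi$. Values of $\chi'$ and $s$ require $\tilde O(1)$ operations and evaluations of $\phi'$.*

**Proof.** In case (a), first add $n^{-5}\kappa t^2$ to $\phi$. In $O(\log n)$ bisection steps find $t_0$ with $t_0(\phi'(4t_0)-\phi'(-4t_0))\in[5\beta,6\beta]$, and put $\pi=0$. In case (b), put $t_0=w/8$ and $\pi=2\beta/t_0$. In both cases $\beta\lesssim\kappa t_0^2$. With $t_k=2^kt_0$, prescribe $\chi(0)=0$ and
$$\chi'(\pm t_k)=\phi'(\pm4t_k)\pm(\pi-2\beta/t_k).$$

In case (b), let $\chi=0$ and $s=t_0$ on $[-t_0,t_0]$. On every other interval $J$ between consecutive nodes, the increment $m_J$ of $\chi'$ satisfies $\beta/|J|\le m_J\lesssim\kappa|J|$. There we set
$$s(t)=\sqrt{\beta|J|/m_J}+\operatorname{dist}(t,\text{middle half of }J).$$
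The integral of $\beta/s^2$ over $J$ lies in $[m_J/2,m_J]$. We can therefore take $\chi''=c_J\beta/s^2$ with $c_J\in[1,2]$.

For $t\ge t_0$, case (a) gives $\phi'(t)-4\beta/t\le\chi'(t)\le\phi'(8t)$, and symmetrically for $t\le-t_0$. On the central interval, $\phi$ and $\chi$ are $O(\beta)$. Integration proves (a), because the loss $4\beta\log_+(|t|/t_0)$ is at most $\tilde O(\beta)+n^{-5}\kappa t^2$.

Case (b) gives $\phi'(2t)\le\chi'(t)\le\phi'(8t)+16\beta/w$ for $t\ge t_0$. We integrate and use $\phi(t+o)\le\frac12\phi(2t)+\frac12\phi(2o)=\frac12\phi(2t)$.

The function $s$ is 1-Lipschitz on each $J$, is at most $5|J|/4$ there, and is comparable to $|J|$ within $|J|/8$ of the endpoints. Hence it changes by a bounded factor within distance $s(t)/20$ of $t$. This gives (12).

For (13) we may assume $|t'-t|\ge s(t)$. On the segment of length $s(t)/20$ from $t$ towards $t'$ we have $\chi''\ge c\beta/s(t)^2$, and flattening removes only a fraction $O(\vartheta)$ of this segment. Taylor's formula gives (13). The only exception is case (b) with $|t|\le9t_0/8$. There $s(t)\ge t_0/8$, so $|t'-t|/s(t)\lesssim1+H(t'/w)$, and (13) is trivial. □

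## 4. A recursive domain decomposition method

Fix a problem of level $\ell<L$ and size at most $K$, and a scale $\nu>0$. Write $w_j=w_j^\nu$.

Flatten $\psi_j$ on $[-w_j,w_j]$ and add $\Lambda\nu\,\omega(\cdot/w_j)$. Call the result $\psi_j^\nu$, and call the corresponding sum $\Psi_\nu$. Flattening has an effect only if $w_j^2=64^{-\ell}\nu/\kappa_j^\ell$. For $\Lambda=\tilde O(1)$ we therefore have $(\psi_j^\nu)''\lesssim\kappa_j^\ell$ and
$$|(\psi_j^\nu-\psi_j)'(t)|\lesssim(\nu/w_j)\min(1,|t|/w_j). \tag{14}$$
By (11), we can choose $\Lambda$ and $\Lambda_1=\tilde O(1)$ such that
$$\Psi+\nu Q_\nu-\Lambda_1\nu d_\ell\le\Psi_\nu\le\Psi+\tilde O(\nu Q_\nu).$$
At level $0$ we simply take $\Psi_\nu=\Psi$.

For the analysis, let $g^*=\nabla\Psi(x^*)$ and
$$\Gamma(x)=\Psi_\nu(x)+\Lambda_1\nu d_\ell-\Psi(x^*)-\langle g^*,x-x^*\rangle,\qquad \operatorname{err}_\nu(p)=\Gamma(x(p))+r^{-2}\|p-p^*\|^2 .$$
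The function $\Gamma$ is convex with $\tilde O(1)$-Lipschitz gradient, and
$$\Gamma\ge D_\Psi(\cdot,x^*)+\nu Q_\nu,\qquad\Gamma(x^*)\lesssim\nu K. \tag{15}$$

### 4.1. One sweep

Put
$$\gamma=\tfrac1{16},\quad\varrho=d_\ell/d_{\ell+1}\in[1,r],\quad\beta=\eta\nu,\quad\vartheta=\eta/\sqrt\varrho,\quad\nu'=\vartheta^2\beta,\quad\tau_t=\min(2^tn^{-5},r^{-2}).$$
Let $\Pi$ be the projection onto $Y_{\ell+1}$, and let $y(v)=\Pi x(v)=-\alpha r^2A_{\ell+1}\Pi v$. Then $\|x(v)-y(v)\|\le r^{-2}\|v\|$.

A sweep starts from $p_0$, with $x_0=x(p_0)$ and $z_j=\langle a_j,x_0\rangle$. Let $E_0$ be the set of labels active at $x_0$. For $j\in E_0$, lemma 3.4(a), applied to $t\mapsto D_{\psi_j^\nu}(z_j+t,z_j)$, gives functions $\chi_j$ and $s_j(\cdot)$. For $j\notin E_0$ we obtain them from lemma 3.4(b), applied to $\psi_j^\nu$.

Starting from $v_0=0$, we make $t_*=\lceil Cr^2\log n\rceil$ steps of the following form. We write $y_t=y(v_t)$ and $\tau=\tau_t$.

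*The splitting.* Let $E_t$ consist of $E_0$ and the labels active at $x_0+y_t$. Define offsets by
$$o_{j,t}=\begin{cases}0,&j\in E_0,\\ \langle a_j,y_t\rangle,&j\notin E_t,\\ o_{j,t-1},&\text{otherwise.}\end{cases}$$
Thus $|z_j+o_{j,t}|\le w_j/32$ for $j\notin E_0$. Put $\zeta_{j,t}=\langle a_j,y_t\rangle-o_{j,t}$, which is zero outside $E_t$, and
$$\tilde\Psi_t(y)=\langle\nabla\Psi_\nu(x_0),y\rangle+\sum_j\chi_j(\langle a_j,y\rangle-o_{j,t}),\qquad y\in Y_\ell .$$
An offset is reset only where $\chi_j$ vanishes, so $\tilde\Psi_{t+1}(y_{t+1})=\tilde\Psi_t(y_{t+1})$.

*The new generation.* For $j\in E_t$, flatten $\chi_j$ around $\zeta_{j,t}$ with radius $\vartheta s_j(\zeta_{j,t})$. Let $C_t(y-y_t)\ge0$ be the total amount removed from $\tilde\Psi_t(y)$.

Create $I_{\ell+1}$ from the parents $E_t$, with these radii. Its floor is the minimum of $\nu'$ and the numbers $\kappa_j^\ell\vartheta^2s_j(\zeta_{j,t})^2$, and is $\gtrsim\nu'$. For the subproblem, replace each older floor $\theta_q$ by $\max(\theta_q,\nu)$. Let $w_j'$ and $Q'$ be the widths and the function $Q_0$ at level $\ell+1$. A new width is at most the corresponding radius. An old width satisfies
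$$w_j/(8\sqrt\varrho)\le w_j'\le w_j/8, \tag{16}$$
with equality on the right for all but $\tilde O(d_\ell)$ labels.

*The friction.* Let $R_t(\Delta)=\Lambda'\nu'\sum_j\omega(\langle a_j,\Delta\rangle/w_j')$, summed over $I_1\cup\dots\cup I_{\ell+1}$. By (11) and (12), we can choose $\Lambda'=\tilde O(1)$ such that
$$R_t\ge2C_t+\nu'Q'-\tilde O(\nu'd_{\ell+1})\qquad\text{on }Y_{\ell+1}. \tag{17}$$
The function $F_t=\tilde\Psi_t+(R_t-C_t)(\cdot-y_t)$ is convex.

*The subproblem.* Set
$$\Psi'(\Delta)=D_{F_t}(y_t+\Delta,y_t),\quad\alpha'=\frac{\alpha r^2\gamma\tau}{1+\tau},\quad f'=\Pi\big(f-p_0-v_t/\gamma+\nabla F_t(y_t)\big).$$
This is a problem of level $\ell+1$. Indeed, each label carries its friction term. An old label outside $E_t$ also carries $\chi_j$, and a new label also carries the Bregman remainder of its parent's flattened function. All these functions vanish on $[-w_j',w_j']$ and have second derivative $\tilde O(\kappa_j^{\ell+1})$.

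Let $p'$ be an accepted solution, with residual $e$, and let $\Delta_t=-\alpha'A_{\ell+1}p'$. We update
$$v_{t+1}=v_t+\frac{\gamma\tau}{1+\tau}\big(f-p_0-v_t/\gamma+\nabla F_t(y_t+\Delta_t)+e\big). \tag{18}$$
The projection of the bracket is $p'$, so $y_{t+1}=y_t+\Delta_t$. The sweep returns $p_+=p_0+v_{t_*}$.

Nothing is stored for labels outside $E_t$. Their derivatives are evaluated on demand from the level above, at cost $\tilde O(1)$. An offset is computed, from the preceding iterate, only when its label becomes active.

### 4.2. Convergence of the sweeps

**Proposition 4.1.** *Let $\mathcal E=\operatorname{err}_\nu(p_0)+\nu K$. Then*
$$\mathbb E\operatorname{err}_\nu(p_+)\le(1-\gamma/2)\operatorname{err}_\nu(p_0)+\tilde O(\nu K).$$
*The expected total size of the subproblems is $\tilde O(\eta^{-3}\varrho\,\mathcal E/\nu)$. The expected cost outside the subproblems is $\tilde O(r^2d_\ell\mathcal E/\nu)$.*

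**Proof.** *Step 1: a comparison point.* By (15), $|E_0|\lesssim\mathcal E/\nu$. By lemma 3.4, for a suitable $\Lambda_2=\tilde O(1)$ we have
$$\Gamma_t(y):=\Gamma(x_0)+\tilde\Psi_t(y)-\langle g^*,y\rangle+\Lambda_2\beta|E_0|\ \ge\ \Gamma(x_0+y),$$
and this majorization holds label by label. Put $G_t=\Gamma_t(y_t)$. Then
$$\nu Q_\nu(x_0+y_t)\le G_t,\qquad\nu|E_t|\lesssim G_t+\mathcal E. \tag{19}$$

Let $c=\gamma(p^*-p_0)$, $y^c=y(c)$ and $x^\sharp=x_0+y^c/\gamma$. Since $\|x^\sharp-x^*\|^2\le r^{-2}\mathcal E$, we have $\Gamma(x^\sharp)\lesssim\nu K+r^{-2}\mathcal E$. By convexity, $\nu Q_\nu(x_0+y^c)\lesssim\mathcal E$.

For $j\in E_0$ we use lemma 3.4(a) together with $\phi(8\gamma t)/8\le\gamma\phi(t)$. For $j\notin E_0$, the argument of $\chi_j$ at $y^c$ is $\gamma\langle a_j,x^\sharp\rangle+o$ with $|o|\le w_j/16$, and
$$\tfrac18\psi_j^\nu\big(\tfrac12\langle a_j,x^\sharp\rangle+\tfrac12\cdot16o\big)\le\gamma\psi_j^\nu(\langle a_j,x^\sharp\rangle).$$
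The remainders in lemma 3.4 add up to $\tilde O(\beta|E_0|+\beta Q_\nu(x_0+y^c)+n^{-5}\|y^c\|^2)$, and $\|y^c\|^2\le n^4r^2\mathcal E$. Hence, for all $t$,
$$\Gamma_t(y^c)\le\Gamma^c:=(1-\gamma)\Gamma(x_0)+\tilde O(\nu K+\eta\mathcal E). \tag{20}$$

*Step 2: the friction at the comparison point.* Let $m_t=\Gamma_t+(R_t-C_t)(\cdot-y_t)$, and
$$Z_t=\beta\sum_{j\in E_t}\frac{|\langle a_j,y^c-y_t\rangle|}{s_j(\zeta_{j,t})}.$$
By (16), the old labels contribute $\tilde O(\nu'\sqrt\varrho\,(Q_\nu(y^c-y_t)+d_\ell))$ to $R_t(y^c-y_t)$. The vector $y^c-y_t$ is fixed before $I_{\ell+1}$ is drawn. Since $\omega(t)\le|t|$ and $\mathbb E\xi^{-1/2}=2$, the new labels contribute $\tilde O(\vartheta Z_t)$ in conditional expectation. Therefore
$$\mathbb E_tR_t(y^c-y_t)\lesssim\eta(\mathcal E+G_t+Z_t). \tag{21}$$

The quantity $Z_t$ need not be bounded by $\mathcal E$. It is paid for by the preceding step. Indeed, the labels of $E_{t+1}$ are not reset, so (13) and (19) give
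$$D_{m_t}(y^c,y_{t+1})\ge c_0Z_{t+1}-\tilde O(\eta)(\mathcal E+G_{t+1}). \tag{22}$$

*Step 3: the forces.* Define
$$\Phi_t=G_t+16r^{-2}\|v_t-c\|^2+\tfrac{c_0}4\tau_tZ_t,\qquad\Xi_t=\mathcal E+\Phi_t+\Phi_{t+1}+R_t(\Delta_t).$$
Write $g=\nabla m_t(y_{t+1})=\nabla F_t(y_{t+1})-g^*$ as $\sum_j\phi_ja_j$, by differentiating label by label. We claim that
$$[\phi]_{\ell+1}^2\lesssim\Xi_t . \tag{23}$$

For each old label, subtract from the majorant of $\psi_j^\nu$ used in $\Gamma_t$ the tangent of $\psi_j^\nu$ at $\langle a_j,x^*\rangle$. The differences are nonnegative and have second derivative $\tilde O(\kappa_j^\ell)$. At $y_{t+1}$ their sum is
$$G_{t+1}-\Gamma(x^*)-\langle\nabla\Gamma(x^*),x_0+y_{t+1}-x^*\rangle .$$
By (14), (19) and $\min(1,|a|)|b|\le H(a)+H(b)$, this sum is $\tilde O(G_{t+1}+\mathcal E)$. The same bound therefore holds for the squared norm $[\cdot]_\ell^2$ of their derivatives.

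Replacing $(\psi_j^\nu)'$ by $\psi_j'$ at $x^*$ adds $\tilde O(\nu Q_\nu(x^*))$, again by (14). The summands of $C_t$ and $R_t$ are nonnegative, with second derivative $\tilde O(\kappa_j^{\ell+1})$. They add $\tilde O(C_t(\Delta_t)+R_t(\Delta_t))$. With (17), this proves (23).

By (9), $\|g\|^2\lesssim r\Xi_t$. Since $f=p^*-g^*$, the bracket in (18) equals $g+e+(c-v_t)/\gamma$. Together with $\|e\|\le n^{-9}\|p'\|$, this gives
$$\|p'\|^2\lesssim r^2\Xi_t,\qquad\frac{v_{t+1}-v_t}\tau+v_{t+1}-c=\gamma(g+e). \tag{24}$$

*Step 4: the energy inequality.* Apply $y(\cdot)$ to the identity in (24) and pair the result with $g$. By (10) at level $\ell+1$ and (23),
$$\langle g,\Delta_t\rangle+\tau\langle g,y_{t+1}-y^c\rangle\le\tilde O(\tau\Xi_t/r).$$
Convexity of $m_t$ now gives
$$(1+\tau)m_t(y_{t+1})+\tau D_{m_t}(y^c,y_{t+1})\le G_t+\tau m_t(y^c)+\tilde O(\tau\Xi_t/r).$$
By (17) and (20),
$$m_t(y_{t+1})\ge G_{t+1}+\tfrac12R_t(\Delta_t)-\tilde O(\nu'd_{\ell+1}),\qquad m_t(y^c)\le\Gamma^c+R_t(y^c-y_t).$$
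From (24) and convexity of the squared norm,
$$(1+\tau)\|v_{t+1}-c\|^2\le\|v_t-c\|^2+\tilde O(\tau r\Xi_t).$$
We combine these estimates with (22), using $\tau_{t+1}\le2\tau$:
$$(1+\tau)\Phi_{t+1}+\tfrac12R_t(\Delta_t)\le\Phi_t+\tau\Gamma^c+\tau\big(R_t(y^c-y_t)-\tfrac{c_0}4Z_t\big)+\tilde O(\tau\eta\,\Xi_t+\nu'd_{\ell+1}). \tag{25}$$
By (21), the conditional expectation of the term in large parentheses is at most $\tilde O(\eta)(\mathcal E+G_t)$.

Initially $Z_0\lesssim\beta|E_0|+\|y^c\|^2\lesssim n^4r^2\mathcal E$, so the choice $\tau_0=n^{-5}$ gives $\Phi_0\lesssim\mathcal E$. We also have $\sum_t\tau_t\lesssim1$ and $t_*\nu'd_{\ell+1}\lesssim\nu K$.

In (25), move the parts of $\Xi_t$ that involve $\Phi_{t+1}$ and $R_t(\Delta_t)$ to the left and take expectations. Since $\tilde O(\eta)$ is small, induction and summation give
$$\mathbb E\Phi_t\lesssim\mathcal E,\qquad\sum_t\mathbb ER_t(\Delta_t)\lesssim\mathcal E. \tag{26}$$
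Inserting (26) into (25), we obtain, for large $C$,
$$\mathbb E\Phi_{t_*}\le\Gamma^c+\tilde O(\eta\mathcal E+\nu K). \tag{27}$$

*Step 5: conclusion.* The point $x(p_+)$ is within $r^{-2}\|v_{t_*}\|$ of $x_0+y_{t_*}$, and $\|v_{t_*}\|^2\lesssim r^2(\Phi_{t_*}+\mathcal E)$. Since $\Gamma$ is smooth and nonnegative,
$$\Gamma(x(p_+))\le G_{t_*}+\tilde O((\Phi_{t_*}+\mathcal E)/r).$$
By convexity, $\|p_+-p^*\|^2\le(1-\gamma)\|p_0-p^*\|^2+16\|v_{t_*}-c\|^2$. With (20) and (27), these bounds prove the first assertion.

All floors of the subproblem are $\gtrsim\nu'$. By lemma 3.2, $\Delta_t$ is within $\tilde O(n^{-5}\|p'\|)$ of its exact counterpart. The subproblem therefore has size
$$\tilde O\big(K_{\ell+1}+Q'(\Delta_t)+\|p'\|^2/(n\nu')\big).$$
By (17), (24), (26) and $r^4\le n$, the expected sum of the sizes is $\tilde O(r^2K_{\ell+1}+\mathcal E/\nu')$. This is the second assertion, because $r^2K_{\ell+1}=\varrho K_\ell$.

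Apart from its subproblem, a step consists of two searches, the creation of a generation, and the summation of the nonzero forces. This costs $\tilde O(r^3n_\ell^2+(|E_t|+Q'(\Delta_t))d_\ell)$. The third assertion follows from (17), (19) and (26). □

**Proposition 4.2.** *An accepted solution of a problem of level $\ell$ can be computed at expected cost $\tilde O(r^2\eta^{-3(L-\ell)}d_\ell)$ times its size, without knowledge of the size.*

**Proof.** We use downward induction. Level $L$ is trivial, and for $f=0$ we return $0$.

Suppose first that a bound $K$ on the size is given. Start from $p=0$ and $\nu=n^8\|f\|^2/K$. By lemma 3.2, $\operatorname{err}_\nu(0)\lesssim\nu K$. Make $O(\log n)$ sweeps, halve $\nu$, and repeat.

Since $Q_{\nu/2}\le2Q_\nu$, (15) gives $\operatorname{err}_{\nu/2}\lesssim\operatorname{err}_\nu+\nu K$. The sweeps at the new scale remove this logarithmic loss. Hence $\mathbb E\operatorname{err}_\nu\lesssim\nu K$ throughout. By proposition 4.1 and the induction hypothesis, each sweep has expected cost $\tilde O(r^2\eta^{-3(L-\ell)}d_\ell K)$.

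After $O(\log n)$ halvings, Markov's inequality gives $\|p-p^*\|\le n^{-14}\|f\|$ with probability at least $7/8$. In that event lemma 3.2 shows that $p$ is accepted. Moreover,
$$Q_0(x(p))\lesssim Q_0(x^*)+n^4\|p-p^*\|^2/\theta\lesssim K,$$
so the residual can be computed by one search at scale $0$. We cut this trial off at a budget of eight times the expected cost of its sweeps, plus the cost of this final test. It succeeds with probability at least $3/4$.

For unknown size, run independent trials with $K=K_\ell,2K_\ell,4K_\ell,\dots$ until one is accepted. The budgets double. Once $K$ exceeds the size, the probability of continuing falls by a factor four per trial. The expected total cost is therefore as stated. □

## 5. The total computational cost

We can now return to the inclusion (3), without the normalization (4).

**Theorem 5.1.** *Let $M\in\mathbb R^{N\times N}$ satisfy $M+M^*\succeq0$ and have rank at most $m$ and at most $mN$ nonzero entries, where $1\le m\le N$. Let each $h_i$ be proper, closed and $\mu$-strongly convex. Let a bound $S\ge\mathcal S(M)$ be given, and put $\rho=2+S/(\mu mN)$.*

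*For every $\delta>0$ there is a randomized algorithm, in the arithmetic model of section 2, with the following property. Given $u^0$ and $0<\varepsilon<1$, it returns with probability at least $2/3$ a vector $u$ with $\|u-u^*\|\le\varepsilon\|u^0-u^*\|$, where $u^*$ solves (3). The number of operations is*
$$O_\delta\Big(N^\delta\Big(mN+\frac S\mu\Big)\log\rho\,\log\frac2\varepsilon\Big).$$

**Proof.** Divide (3) by $\rho\mu$. Then (4) holds, and $h$ is $\rho^{-1}$-strongly convex. Take $L=6+\lceil15/\delta\rceil$ and carry out the construction of section 2 once.

A problem of level $0$ has known size $K_0$. One trial of proposition 4.2 has the budget $\tilde O(r^5d_0K_0)=\tilde O(r^{14}mN)$, which is $O(N^\delta mN)$. The trial involves only polynomially many generations and searches. The actual computation therefore agrees, with high probability, with the one in which generations are conditioned to be good and searches make no error. At level $0$ the residual is computed directly, so an accepted answer is always valid. Repeating the trial gives one at expected cost $O(N^\delta mN)$.

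Let $\mathcal R(v)$ be the solution of $0\in Mu+\partial h(u)+u-v$. Given an approximation $\bar u$ to $\mathcal R(v)$, define $\hat u$ by
$$0\in\tilde M\hat u+(M-\tilde M)\bar u+\partial h(\hat u)+\hat u-v .$$
By lemma 2.3(iii), $\|\hat u-\mathcal R(v)\|\lesssim r^{-4}\|\bar u-\mathcal R(v)\|$. With $z=v-M\bar u$, the vector $p^*=U(\hat u-\bar u)$ solves
$$p=U\big(\operatorname{prox}_h(z-U^*Ap)-\bar u\big).$$
Each $\operatorname{prox}_{h_i}$ is nondecreasing and 1-Lipschitz. This is therefore a problem of level $0$, with $\alpha=1$ and $f=U(\operatorname{prox}_h(z)-\bar u)$.

For an accepted $p$, lemma 3.2 shows that $\operatorname{prox}_h(z-U^*Ap)$ is within $\tilde O(n^{-5})\|\hat u-\bar u\|$ of $\hat u$. One call thus halves the distance to $\mathcal R(v)$. Starting from $\bar u=v$, $O(\log\rho)$ calls give $\mathcal R(v)$ with error at most $\|v-u^*\|/(4\rho)$.

The map $\mathcal R$ contracts towards $u^*$ by the factor $(1+1/\rho)^{-1}$. Each approximate resolvent step therefore contracts by $1-1/(3\rho)$, and $O(\rho\log(2/\varepsilon))$ steps suffice. Markov's inequality turns the expected cost into the stated bound. □

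For the functional (2), put $f=\sum_if_i$, $h=\sum_jh_j$ and $\mathcal L(u,y)=h(u)+\langle Tu,y\rangle-f^*(y)$.

**Corollary 5.2.** *Let $T\in\mathbb R^{m\times N}$, and let $S\ge\mathcal S(T)$ be given. Let all $f_i$ and $h_j$ be proper, closed and convex, with proximal maps of unit cost. For every $\delta>0$, each of the following holds with probability at least $2/3$.*

*(i) Suppose that each $f_i'$ is $\Lambda$-Lipschitz and each $h_j$ is $\mu$-strongly convex. Then the distance to the saddle point of $\mathcal L$, in the norm $(\mu\|u\|^2+\|y\|^2/\Lambda)^{1/2}$, is reduced by a factor $\varepsilon$ in*
$$O_\delta\big((m+N)^\delta(mN+S\sqrt{\Lambda/\mu})\log\rho\,\log(2/\varepsilon)\big)$$
*operations, where $\rho=2+S\sqrt{\Lambda/\mu}/(mN)$.*

*(ii) Suppose only that $\mathcal L$ has a saddle point with $\|u^*\|\le R_1$ and $\|y^*\|\le R_2$, for given $R_1,R_2$. Then one finds $(\bar u,\bar y)$ with $\mathcal L(\bar u,y)-\mathcal L(u,\bar y)\le\varepsilon$ for all $\|u\|\le R_1$ and $\|y\|\le R_2$ in*
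$$O_\delta\big((m+N)^\delta(mN+SR_1R_2/\varepsilon)\log^2\rho\big)$$
*operations, where $\rho=2+SR_1R_2/(\varepsilon mN)$.*

**Proof.** The saddle points solve (3) with the matrix
$$M=\begin{pmatrix}0&T^*\\-T&0\end{pmatrix}$$
and the separable function $k(u,y)=h(u)+f^*(y)$. This matrix has rank at most $2\min(m,N)$ and at most $2mN$ nonzero entries, and $\mathcal S(M)\le4\mathcal S(T)$. Moreau's identity gives the proximal maps of the $f_i^*$. For (i), rescale both variables so that $k$ is 1-strongly convex, and apply theorem 5.1.

For (ii), rescale so that $R_1=R_2=1$, and add $\frac\varepsilon2\|\cdot\|^2$ to $k$. The new solution $\hat z$ has norm at most $\sqrt2$. Compute an approximation $z'$ from the starting point $0$, and put $\bar z=\operatorname{prox}_{k/\varepsilon}(-Mz'/\varepsilon)$. Then $\|\bar z-\hat z\|\le\|M\|\,\|z'-\hat z\|/\varepsilon$, and
$$-\varepsilon\bar z+M(\bar z-z')\in M\bar z+\partial k(\bar z).$$
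The gap of $\bar z$ against $z=(u,y)$ is therefore at most $\varepsilon\|z\|^2/4+\|M(\bar z-z')\|\,\|\bar z-z\|$. This is at most $\varepsilon$ if the relative accuracy of $z'$ is a small multiple of $(1+\|M\|/\varepsilon)^{-2}$. □

**Remarks**

1. Part (i) covers the quadratically perturbed functional of [10], and equally a Huber or squared hinge discrepancy with the same penalty. If (1) has a minimizer of norm at most $R$, adding $\varepsilon\|u\|^2/R^2$ changes its minimum by at most $\varepsilon$. The leading terms in (i) are then $mN+SR/\sqrt\varepsilon$.
2. Part (ii) covers $\ell_1$ and Kullback–Leibler discrepancies with an $\ell_1$ penalty, basis pursuit and linear programs, whenever a saddle point exists. If $f$ is $R_2$-Lipschitz, it gives $\mathcal J(\bar u)-\min\mathcal J\le\varepsilon$.
3. For rank at most $m$ we have $\mathcal S(M)\le m^{3/2}\|M\|_F$. On dense matrices the bound is therefore never worse than that of variance reduction, up to $N^\delta$ and logarithms. For $\sigma_j=\mu(N/j)^2$, the two first-order bounds quoted in the introduction are $N^4$ and $N^{7/2}$, whereas theorem 5.1 gives $N^{2+\delta}$.

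## 6. Limits of the method

The exponent 2 in $\mathcal S$ comes from the balance between $r^2$ inner steps and subproblems that are $r^2$ times cheaper. Improving it would have consequences for linear systems.

Suppose that the cost $N^{2+\delta}$ were attainable under the hypothesis $\sigma_j\le\mu(N/j)^a$, for some $a>2$. Take any monotone $k\times k$ matrix $M'$ of norm $\kappa\ge1$, and pad it with zeros to order $N=k\kappa^{1/a}$. The system $(I+M')u=b$ could then be solved in about $k^2\kappa^{2/a}$ operations, instead of the $k^2\kappa$ of Krylov methods. This is a reduction and not a lower bound. We do not prove that theorem 5.1 is optimal.

The estimate is asymptotic and assumes exact arithmetic. Its constants grow rapidly as $\delta\to0$, and we make no claim about practical speed or numerical stability. The method uses no fast matrix multiplication. In the linear case, [9] uses fast multiplication to remove the $k$ largest singular values from the bound, at the price of one $k\times k$ matrix product. We have not obtained this refinement for (3). Finally, lemma 3.4 is one-dimensional, so the theorem does not apply directly to non-separable penalties such as the nuclear norm.
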